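# The Lempel–Ziv Portfolio and the Complexity of the Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the portfolio driven by the Lempel–Ziv probability assignment, which was suggested by Cover and Ordentlich. Its growth rate $W$ in a stationary ergodic market is a Legendre transform of a rate-distortion function. We determine how hard this rate is to attain and to compute.

Consider cash and one stock that moves up or down by a fixed factor according to a Markov chain of order $r$. In the worst case, a finite-state scheme needs $2^{\Theta(r/\epsilon)}$ states to come within $\epsilon$ of $W$. Computing $W$ within $\epsilon$ is NP-hard, and so is computing the Hamming rate-distortion function $R(D)$ of the chain at any fixed rational $0<D<1/2$. Under the gap exponential time hypothesis both take time $2^{\Theta(r/\epsilon)}$, so the Wyner–Ziv block method of 1971 is optimal up to the constant in the exponent. Under the same hypothesis, the least redundancy of a polynomial-time lossy code of length $n$ is $\Theta(r/\log n)$ for $C_0\log\log n\le r\le\log n$.

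**Keywords:** Universal investment, Lempel–Ziv algorithm, rate distortion, Markov sources, computational complexity.

## 1 Introduction

We consider an investor in $m$ stocks who divides the initial capital among the $m^n$ plans that each hold a single stock on each of $n$ days. The division is a probability distribution $q$ on sequences of stock indices. Cover and Ordentlich [1, Section 4.2] call the result a $q$-driven scheme. Constant rebalanced portfolios and universal portfolios are of this form.

They point out that the Lempel–Ziv choice of $q$ is universal for all unifilar finite-state choices. They leave open what these schemes achieve outside the horse race market. In a horse race governed by a binary Markov chain of order $r$, matters are simple. The growth rate is given by an entropy, a scheme with $2^r$ states attains it, and the corresponding lossless code runs in polynomial time with redundancy $O(2^r(\log n)/n)$.

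In a general market the counterpart of a driven scheme is a *lossy* code, and the entropy is replaced by a rate-distortion function. Our main result is that all three conveniences of the horse race are then lost, already for one stock that is multiplied by $a$ or $1/a$ each day. One can always optimize over blocks of $r/\epsilon$ days, at cost $2^{O(r/\epsilon)}$, and lose at most $\epsilon$ per day. We show that the exponent $r/\epsilon$ cannot be improved. The bound on the number of states is unconditional. The sharp bounds on running time assume the gap exponential time hypothesis.

These results bear on two old problems of source coding. The first is to evaluate $R(D)$ for a Markov source. Gray [2] solved the binary symmetric case at small distortion, and Wyner and Ziv [3] gave the general block approximation. Block approximations remain in use; see [4] for recent work.

The second problem is to find a lossy counterpart of the efficient universal lossless codes. Yang and Kieffer [5] doubted that a computationally attractive one exists. Efficient, asymptotically optimal codes are known for memoryless sources [6, 7]. For sources with memory, the annealing method of [8] has no useful bound on its number of iterations, and the Viterbi method of [9] obtains its coefficients from a large concave minimization.

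The closest published hardness result we know is the NP-completeness of optimal one-shot quantizer design [10]. It gives no information about $R(D)$, which for a memoryless source is the value of a convex program.

The difficulty in proving a lower bound is that the source forgets after $r$ steps, while a hard instance must occupy about $r/\epsilon$ steps. We overcome this with short stretches of market on which two different allocations earn exactly the same wealth. An allocation can store a long word in such stretches at no cost, and the market inspects only a few bits of that word. To make the market computable without knowing the word, we borrow the masking idea of zero-knowledge proofs [11, 12].

The growth rate formula is largely a translation of known coding results. Its one-period form underlies [13], and its coding analogues appear in [14, 15, 16, 17]. Another link between betting and rate distortion is studied in [18]. Our upper bounds also use classical methods [3, 19]. The lower bounds are the main contribution.

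Section 2 fixes the notation, and Section 3 defines the Lempel–Ziv portfolio. Section 4 contains the main theorems, and Section 5 gives an example. Section 6 supplies the matching algorithms.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm.

### 2.1 Driven schemes

Let $x_{ij}$ be the price relative of stock $j$ on day $i$. The plan $j^n=(j_1,\ldots,j_n)$ earns $w(j^n,x^n)=\prod_i x_{ij_i}$. An *allocation* is a distribution $q$ on plans, and it earns

$$S(q,x^n)=\sum_{j^n}q(j^n)\,w(j^n,x^n).$$

If $q$ is the law of a process, this is the wealth of a sequential portfolio [1]. The scheme is *finite-state* if the indices are emitted on the transitions of a finite Markov chain. It is *unifilar* if the initial state is fixed and each state and emitted index determine the next state. The *expected growth rate* of a scheme is $\limsup_n \frac1n E\log S(q,X^n)$.

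For a stationary market put

$$V_n=\max_q E\log S(q,X^n),\qquad W=\lim_n\frac{V_n}{n}=\sup_n\frac{V_n}{n}. \tag{1}$$

Product allocations show that $V_n$ is superadditive, which justifies (1). A maximizer $q^*$ satisfies the Kuhn–Tucker conditions [20, Chapter 16]:

$$E\,\frac{S(q,X^n)}{S(q^*,X^n)}\le 1\quad\text{for every }q. \tag{2}$$

### 2.2 Binary markets

Fix a rational $a>1$, and put $\lambda=\log a$ and $\delta=1/(1+a)$. A binary sequence $x$ defines a market consisting of cash (index 0) and a stock (index 1) with price relative $a^{2x_i-1}$. Let $|x|$ be the number of ones in $x$, and let $d$ be Hamming distance. Then

$$w(j,x)=a^{|x|-d(x,j)}. \tag{3}$$

A *source of order $r$* is a stationary ergodic binary Markov process of order at most $r$, where $r\ge1$. As an input to an algorithm, it is given by the table of rational probabilities of $X^{r+1}$. The length $s\ge 2^r$ of this table in bits is its *size*.

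The rate-distortion function of a stationary source is

$$R(D)=\inf_n\ \min\Big\{\tfrac1n I(X^n;J^n):\ E\,d(X^n,J^n)\le nD\Big\}.$$

We write $F=\min_D\,[R(D)+\lambda D]$.

### 2.3 Lossy codes

A code of length $n$ maps $x^n$ to a binary message, and the message to a reproduction $\hat J^n$. The encoder and decoder may share random bits. For each value of these bits, the messages form a prefix-free set. The running time of a code includes both encoding and decoding. Its *redundancy* is

$$\rho=\tfrac1n E\big[\text{message length}+\lambda\,d(X^n,\hat J^n)\big]-F.$$

### 2.4 Problem statement

We ask how many states are needed to approach $W$, how much time is needed to compute $W$ or $R(D)$, and how small $\rho$ can be for an efficient code. The sharp time bounds use the following standard hypothesis.

**Gap-ETH** [21, 22]. *There are $\eta,\gamma_0\in(0,1)$ and an integer $b$ with the following property. Consider 3-CNF formulas in $N$ variables, each variable occurring in at most $b$ clauses. No randomized algorithm running in time $O(2^{\eta N})$ distinguishes, with error at most $1/3$, the satisfiable formulas from those in which every assignment falsifies at least $\gamma_0N$ clauses.*

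The restriction on occurrences is obtained from the usual form by the linear-size reduction of [23]. Constants below may depend on $a,D,\eta,\gamma_0$ and $b$.

## 3 The Lempel–Ziv portfolio

The incremental parsing rule [24] induces a probability assignment, which Feder [25] used for gambling.

**Definition 1 (Lempel–Ziv portfolio)** *Begin with a root having $m$ leaves. Walk down from the root, choosing each branch with probability proportional to the number of leaves it leads to, and emit the indices of the chosen branches. On reaching a leaf, give it $m$ children and return to the root. Let $q_{LZ}$ be the law of the emitted indices. The Lempel–Ziv portfolio is the $q_{LZ}$-driven scheme.*

We need one known consequence of Ziv's inequality [26]. For every unifilar finite-state law $q$,

$$\max_{j^n}\ \log\frac{q(j^n)}{q_{LZ}(j^n)}\le o(n).$$

Summing over plans gives, uniformly over markets,

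$$\log S(q_{LZ},x^n)\ge\log S(q,x^n)-o(n). \tag{4}$$

## 4 Main theorems: Growth rate and complexity

The first theorem identifies the growth rate. The next two give the cost of attaining it and of computing it.

**Theorem 1** *Consider a stationary ergodic market whose price relatives are bounded away from $0$ and $\infty$. Then $\frac1n\log S(q_{LZ},X^n)\to W$ almost surely. For any sequence of allocations $q_n$, $\limsup\frac1n\log S(q_n,X^n)\le W$ almost surely. Moreover*

$$W=-\inf_D\,[\tilde R(D)+D],$$

*where $\tilde R$ is the rate-distortion function of the market for the distortion $-\log x_{ij}$. In a binary market,*

$$W=\lambda P(X_1=1)-F. \tag{5}$$

**Theorem 2** *For every source of order $r$, some unifilar scheme with at most $2^{\lceil r/\epsilon\rceil}$ states has expected growth rate at least $W-\epsilon$.*

*Conversely, there is $c>0$ with the following property. If $0<\epsilon<c$ and $r\ge c^{-1}\log(1/\epsilon)$, there is a source of order $r$ on which every finite-state scheme with expected growth rate at least $W-\epsilon$ has at least $2^{cr/\epsilon}$ states.*

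**Theorem 3** *Consider computing, within $\epsilon\in(0,1)$, either $W$ for a fixed rational $a>1$ or $R(D)$ for a fixed rational $0<D<1/2$. The input is a source of order $r$ and size $s$.*

*(a) This can be done in time $2^{O(r/\epsilon)}s^{O(1)}\le s^{O(1/\epsilon)}$.*

*(b) It is NP-hard when $1/\epsilon$ is part of the input, in unary.*

*(c) Under Gap-ETH there is $c>0$ such that, for each fixed $\epsilon<c$, no randomized algorithm does it in time $O(s^{c/\epsilon})$.*

**Proof of Theorem 1:** For each $x$,

$$\log S(q,x)=\max_\pi\ \sum_j\pi(j)\log\frac{q(j)\,w(j,x)}{\pi(j)}.$$

Take expectations and maximize over $q$. This gives $V_n=\max\,[E\log w(J^n,X^n)-I(X^n;J^n)]$, the maximum being over channels from $X^n$ to $J^n$. Both formulas for $W$ follow from (1) and (3).

For the almost sure statements we may assume that the market takes finitely many values. Indeed, rounding the price relatives to powers of $1+\epsilon$ changes each normalized log wealth by at most $\log(1+\epsilon)$. Extend the market to negative times and fix a block length $\ell$.

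Let $q^*$ attain $V_\ell$, and put $A_i=\log S(q^*,X_{i+1}^{i+\ell})$. Using $q^*$ independently on consecutive blocks with offset $o$ is a unifilar scheme. Its log wealth is $\sum_{i<n,\ i\equiv o}A_i+O(\ell)$, with congruence modulo $\ell$. Apply (4), average over the $\ell$ offsets, and use the ergodic theorem. The lower limit of the Lempel–Ziv growth rate is thus at least $V_\ell/\ell$.

Define $A_i'$ in the same way, using a measurable choice of allocation that is log-optimal given $X_{-\infty}^i$. Applying (2) conditionally, block by block, gives

$$E\Big[S(q_n,X^n)\,2^{-\sum_{i<n,\ i\equiv o}A_i'}\Big]\le2^{O(\ell)}.$$

By Markov's inequality and the Borel–Cantelli lemma, eventually $\log S(q_n,X^n)\le\sum_{i<n,\ i\equiv o}A_i'+2\log n$ for every $o$. Averaging over $o$ bounds the upper limit of the growth rate by $EA_0'/\ell$.

Side information raises the optimal expected log wealth by at most its mutual information with the market [27]. Hence $EA_0'\le V_\ell+I(X_1^\ell;X_{-\infty}^0)$. The last term is $o(\ell)$ for a finite alphabet. Let $\ell\to\infty$. □

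For a source of order $r$ this mutual information is at most $r$. We thus recover the bound of Wyner and Ziv [3]:

$$\ell W-r\le V_\ell\le\ell W. \tag{6}$$

The lower bounds share one construction. From now on fix rational $a$ and $D$ with $0<D<\delta$. Given either one of $a$ and $D$, the other can be chosen to satisfy this. Write $\delta=p/h$, with integers $p$ and $h$ so large that $D<p/(h+1)$. Put

$$B=(1-2\delta)^{-15h}.$$

Let $\nu$ denote the i.i.d. Bernoulli$(\delta)$ law on words of any length.

A *cell* is a stretch of $h$ days. On a cell, let $q_0$ hold cash throughout, and let $q_1$ hold the stock on a single uniformly chosen day. Put $q_\tau=(1-\tau)q_0+\tau q_1$. The market will have three kinds of cells.

- A *blank* cell is $0^h$.
- An *idle* cell is uniform among the words with exactly $p$ ones.
- An *active* cell with bit $v$ has law $\nu(x)S(q_v,x)$.

**Lemma 1** *(a) $\nu(x)w(j,x)$ is the probability that a binary symmetric channel with crossover probability $\delta$ turns $j$ into $x$. For each function $f$ of at most $15h$ bits with $|f|\le1$, there is a function $g$ with $|g|\le B$ and*

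$$\sum_x\nu(x)\,w(j,x)\,g(x)=f(j)\quad\text{for all }j. \tag{7}$$

*(b) On every outcome $x$ of an idle cell, $S(q_\tau,x)=1$ for all $\tau$.*

*(c) On an idle or blank cell, $E\,w(j,X)\le1$ for every plan $j$.*

**Proof:** On words of length $\ell$ we have $\nu(x)=(1-\delta)^\ell a^{-|x|}$, so the first claim follows from (3). The inverse of the one-bit channel matrix has sup-norm operator norm $(1-2\delta)^{-1}$. Its tensor power gives $g$.

The mean of the $h$ price relatives in an idle cell is $\delta a+(1-\delta)/a=1$. This proves (b). On an idle cell, $E\,w(j,X)$ is the elementary symmetric mean of degree $|j|$ of those price relatives. It is at most 1 by Maclaurin's inequality. On a blank cell, $w=a^{-|j|}\le1$. □

**Definition 2 (Test system)** *A test $e$ on $M$ bits reads a set of at most 15 of them and accepts a nonempty set of patterns. A test system of length $M$ and width $t$ is a list of $K$ groups, each consisting of $t$ tests that read disjoint sets.*

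*The system is complete if there is a distribution $\mu$ on $\{0,1\}^M$ under which, in every group, the tests see independent, uniformly distributed accepted patterns.*

*For $0<\gamma\le1$, put $\theta=\gamma/(2B^2)$. The system is $\gamma$-sound if, for every $u\in\{0,1\}^M$,*

$$\frac1K\sum_G(1-\theta)^{\#\{e\in G:\ e\text{ rejects }u\}}\le \exp(-\theta\gamma t). \tag{8}$$

We turn a test system into a source. Put $k=\lceil\log K\rceil+15t+\lceil\log M\rceil$. Since $D<p/(h+1)$, we can fix an integer constant $\Gamma$ with

$$\Gamma(1-2\delta)\ge2h+1,\qquad \Gamma p/D\ge(\Gamma+2)(h+1)+h+3. \tag{9}$$

The source is a concatenation of independent *frames*, started at a uniformly random offset. A frame consists of $\lceil M/k\rceil$ *segments* of length $\Lambda=\lfloor\Gamma kp/D\rfloor$. Its length is therefore $L=O(M+k)$.

To generate a frame, choose a group $G$ uniformly. Then choose independently a uniform accepted pattern for each of its tests. The *label* of a segment is a $k$-bit record of $G$, of these patterns, and of the segment's position in the frame. Given the labels, all cells are independent. A segment contains the following cells.

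1. There are $k$ *label cells*. They spell the label, with an idle cell for 1 and a blank cell for 0.
2. There are $k$ *payload cells*, numbered consecutively through the frame. Payload cell $i$ is active if a test of $G$ reads bit $i$, and its bit is taken from that test's pattern. Otherwise it is idle.
3. There are $\Gamma k$ *spare cells*, all idle.

Each cell is followed by a single 1. The segment is completed to length $\Lambda$ by a run of zeros and a final 1. By (9), this run is longer than $h$. We call the bits outside the cells *fixed*.

**Lemma 2** *This process is a source of order $2\Lambda=O(k)$. For each $r\ge2\Lambda$, its table can be computed in time $2^{O(r)}$.*

**Proof:** Independent frames with a uniform offset form a stationary ergodic process. The word $0^{h+1}1$ ends exactly where a segment ends. Hence the last $2\Lambda$ bits determine the current position in the segment, and they contain the last complete segment.

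That segment determines its label. The labels form a Markov chain, and each segment is generated from its label with fresh randomness. Thus earlier bits give no further information about the future.

To compute the table, enumerate the offsets and the runs of segments covering $r+1$ consecutive days. Such a run has $O(r)$ bits. □

For a test $e$, let $x_e$ be the contents of the payload cells it reads. Define

$$S_e(x_e)=E_v\prod_{i\text{ read by }e}S(q_{v_i},x_{(i)}),$$

where $v$ is a uniform accepted pattern and $x_{(i)}$ is payload cell $i$. Given $G$, the blocks $X_e$, $e\in G$, are independent with laws $\nu S_e$.

Let $T_0$ be $a$ raised to the number of fixed ones in a frame. Put

$$T=T_0\prod_{e\in G}S_e(X_e),\qquad W_0=\frac{E\log T}{L},\qquad R_0=\lambda\big(P(X_1=1)-D\big)-W_0.$$

Each $E\log S_e$ is a sum of boundedly many terms. Thus $W_0$ and $R_0$ can be computed from the test system in time polynomial in its size and in the number of digits required.

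**Lemma 3** *If the test system is complete, then $W=W_0$ and $R(D)=R_0$. If it is $\gamma$-sound, then*

$$W\le W_0-\Delta,\qquad R(D)\ge R_0+\Delta,\qquad\text{where }\ \Delta=\frac{\gamma^2t}{4B^2L}.$$

**Proof:** By (5),

$$R(D)\ge R_0+(W_0-W). \tag{10}$$

*Sound systems.* For a plan $j$ on one frame, let $u_i(j)$ be 0 if $j$ holds cash throughout payload cell $i$, and 1 otherwise. Let $f_e(j_e)$ be the indicator that $e$ rejects $u(j)$. Obtain $g_e$ from $f_e$ by (7), and put

$$Z=\prod_{e\in G}\big(1-\theta g_e(X_e)\big).$$

The factors are positive, because $\theta B\le1/2$.

Given $G$, the block $X_e$ is the channel output of a random plan on which $f_e=0$. Hence $E[g_e(X_e)\mid G]=0$. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,

$$-E\ln Z\le t\theta^2B^2. \tag{11}$$

Fix a plan $j$ and condition on the labels. By Lemma 1(c), each cell that is not active contributes to $w(j,X)$ an independent factor of mean at most 1. The fixed bits contribute at most $T_0$. Now average over the patterns. This gives

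$$E\Big[\frac{w(j,X)Z}{T}\,\Big|\,G\Big]\le\prod_{e\in G}\sum_{x}\nu(x)\,w(j_e,x)\big(1-\theta g_e(x)\big)=\prod_{e\in G}\big(1-\theta f_e(j_e)\big). \tag{12}$$

By (8), the average over $G$ is at most $\exp(-\theta\gamma t)$.

For a fixed plan on several frames these bounds multiply, since the frames are independent. The product bound then holds for every allocation, by averaging over plans. Jensen's inequality and (11) show that every allocation has expected natural log wealth per frame at most

$$E\ln T-\theta\gamma t+t\theta^2B^2=E\ln T-\frac{\gamma^2t}{4B^2}.$$

To pass to $n$ days, condition on the offset. The days outside complete frames change the log wealth by at most $2\lambda L$. Hence $W\le W_0-\Delta$, and (10) gives the bound on $R(D)$.

The same argument with $\theta=0$ shows that $W\le W_0$ for every test system.

*Complete systems.* Define an allocation $q$ on one frame. Draw $u$ from $\mu$ and use $q_{u_i}$ on payload cell $i$, independently given $u$. Take $u_i=0$ for $i>M$. Use $q_0$ on the label cells, use $q_\tau$ independently on the spare cells, and copy the fixed bits.

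By Lemma 1(b), the idle cells contribute the factor 1 whatever $u$ is. By completeness, the active cells contribute $\prod_{e\in G}S_e(X_e)$. Therefore $S(q,X)=T$.

Consider the channel $\pi(j\mid x)=q(j)w(j,x)/S(q,x)$. It acts separately on each spare cell. There it selects an up day with probability $\tau(1-\delta)$, a down day with probability $\tau\delta$, and otherwise no day. The expected distortion on a spare cell is thus $p-\tau(1-2\delta)$.

The fixed bits have no distortion. The remaining cells have expected distortion between 0 and $2kh$ per segment, independently of $\tau$. The average distortion per segment is therefore at least $\Gamma kp$ when $\tau=0$. By (9), it is at most $\Gamma kp-1$ when $\tau=1$. Since $D\Lambda$ lies between these two numbers, some $\tau$ gives expected distortion exactly $DL$ per frame. For this $\tau$,

$$I(X;J)\le E\log\frac{\pi(J\mid X)}{q(J)}=\lambda\big(E|X|-DL\big)-E\log T=LR_0.$$

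On $n$ days, use this channel independently on the complete frames and copy the other days. Conditioning on the offset costs at most $\log L$ bits, and the copied days cost at most $2L$ bits. Thus $R(D)\le R_0$. Together with (10) and $W\le W_0$, this proves both equalities. □

**Proof of Theorem 2:** For the first claim, use an optimal allocation on successive blocks of length $\ell=\lceil r/\epsilon\rceil$. The states are the proper prefixes of a block, and (6) gives the growth rate.

For the converse, we make the market repeat a few unpredictable positions of a long random word, as in the index problem of communication complexity. Let $M$ be a multiple of $t$, and divide $\{1,\ldots,M\}$ into $t$ equal intervals. On $2M$ bits, test $i$ reads bits $i$ and $M+i$ and accepts 00 and 11. A group contains one test from each interval. The list of groups is chosen below.

Build the source as before, with one change. Those of the first $M$ payload cells that $G$ does not read are active, with fresh fair bits. Lemma 2 is unaffected.

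Let $Y=(Y_1,\ldots,Y_M)$ be the first $M$ payload cells, and let $Y_i'$ be payload cell $M+i$. Then $Y$ is independent of $G$ and has law $\nu\bar S$, where $\bar S(Y)=\prod_iS(q_{1/2},Y_i)$. The posterior probability that cell $i$ has bit 1 is

$$\pi_i=\frac{S(q_1,Y_i)}{1+S(q_1,Y_i)}.$$

The $\pi_i$ are i.i.d., take at most $h+1$ values, and have mean $1/2$. Their variance $\gamma$ is a positive constant. Put $\theta=\gamma/(2B^2)$. Given $Y$ and $G$, the cells $Y_i'$ with $i\in G$ are independent with laws $\nu S(q_{\pi_i},\cdot)$.

Take the allocation in the proof of Lemma 3, with $\mu$ the law of a uniform word written twice. On a frame it earns

$$T=T_0\,\bar S(Y)\prod_{i\in G}S(q_{\pi_i},Y_i').$$

Splitting the capital equally among the $L$ possible offsets shows that $W\ge E\log T/L$.

For $u\in\{0,1\}^M$ define

$$f_i=(2\pi_i-1)(\pi_i-u_i),\qquad\bar f=\frac1M\sum_if_i,\qquad\Psi(u,Y)=\frac1K\sum_G\prod_{i\in G}(1-\theta f_i).$$

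For a uniformly random group, the product lies in $[0,e^t]$ and has mean at most $e^{-\theta t\bar f}$. There are at most $(2h+2)^M$ vectors $f$. Hoeffding's inequality and a union bound therefore give a list of $K=O(e^{4t}M)$ groups such that

$$\Psi(u,Y)\le e^{-\theta t\bar f}+e^{-t}\quad\text{for all }u,Y.$$

Fix this list. For each fixed $u$, the $f_i$ are independent, lie in $[-1,1]$, and have mean $2\gamma$. Hence $P(\bar f<\gamma)\le e^{-M\gamma^2/2}$.

Suppose that $M\gamma^2\ge8t$ and that a scheme has at most $e^{M\gamma^2/4}$ states. Condition on the offset and on the earlier frames. The wealth factor of the scheme on the next frame is $S(q,X)$, where $q$ is generated by the same machine from some distribution of initial states.

Let $\sigma$ be the state just after payload cell $M$. Let $u\in\{0,1\}^M$ record in which of the next $M$ payload cells the plan holds any stock. Put $\Phi_\sigma(Y)=E[\Psi(u,Y)\mid\sigma]$, the expectation being over the plan alone. Summing the contribution of the event $\bar f<\gamma$ over the states gives

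$$E\max_\sigma\Phi_\sigma(Y)\le2e^{-\theta\gamma t}+e^{M\gamma^2/4}\,e^{t}\,e^{-M\gamma^2/2}\le3e^{-\theta\gamma t}. \tag{13}$$

Given $Y$, regard $f_i$ as a function of the plan on cell $M+i$, and obtain $g_i$ from (7). Put $Z=\prod_{i\in G}(1-\theta g_i(Y_i'))$. For $i\in G$ we have $E[g_i(Y_i')\mid Y,G]=0$, so (11) holds.

Let $j'$ be the restriction of a plan $j$ to the first $M$ payload cells. The computation in (12) now gives

$$E\Big[\frac{w(j,X)Z}{T}\,\Big|\,Y\Big]\le\frac{w(j',Y)}{\bar S(Y)}\,\Psi(u,Y).$$

Under $q$, the variables $j'$ and $u$ are independent given $\sigma$. Writing $q'$ for the law of $j'$, we obtain

$$E\Big[\frac{S(q,X)Z}{T}\,\Big|\,Y\Big]\le\frac{S(q',Y)}{\bar S(Y)}\ \max_\sigma\Phi_\sigma(Y).$$

The first factor on the right has mean 1. Apply Jensen's inequality conditionally on $Y$, and then to the logarithm of each factor. By (11) and (13),

$$E\ln S(q,X)\le E\ln T-\frac{\gamma^2t}{4B^2}+\ln3.$$

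Here $L=O(M)$. For large $t$, the scheme therefore falls short of $W$ by at least $c_1t/M$, with $c_1>0$ a constant.

Take $t=\lfloor c_2r\rfloor$ and $M=t\lfloor c_1/(2\epsilon)\rfloor$, so that the shortfall exceeds $\epsilon$. The order of the source is $O(t+\log M)$. Choose $c_2$ small, and then $c$ small. Under the hypotheses of the theorem, the order is then at most $r$, $t$ is large, $M\gamma^2\ge8t$, and $e^{M\gamma^2/4}\ge2^{cr/\epsilon}$. □

Theorem 3 needs test systems that encode formulas. They are supplied by the next lemma, which we prove after the theorem.

**Lemma 4** *(a) A 3-CNF formula can be converted in polynomial time into a test system of width 1. The system is complete if the formula is satisfiable, and $(1/K)$-sound otherwise.*

*(b) Let $\gamma=\gamma_0/(12b(b+3))$ and $1\le t\le\gamma N$. A formula as in Gap-ETH can be converted, in randomized time $2^{O(t)}N^{O(1)}$, into a test system of width $t$ with $M=O(N)$ and $K=O(4^tN)$. The system is complete if the formula is satisfiable. It is $\gamma$-sound with probability at least $0.99$ if every assignment falsifies at least $\gamma_0N$ clauses.*

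**Proof of Theorem 3:** Part (a) is proved in Section 6.

For (b), apply Lemma 4(a). Then $k$ is logarithmic in the length of the formula, so by Lemma 2 the source is constructed in polynomial time. The gap $\Delta$ of Lemma 3 is inverse polynomial. An approximation within $\Delta/4$, compared with $W_0$ or $R_0$, decides satisfiability.

For (c), apply Lemma 4(b) with $t=\lceil C_1\epsilon N\rceil$. Whenever $t\le\gamma N$ we have $L=O(N)$, so a sufficiently large constant $C_1$ gives $\Delta\ge4\epsilon$. The condition $t\le\gamma N$ holds for small $\epsilon$ and large $N$.

The source has order $O(\epsilon N+\log N)$. For large $N$, its size and construction time are therefore $2^{O(\epsilon N)}$. An algorithm with running time $O(s^{c/\epsilon})$, where $\epsilon<c$, would solve the gap problem in time $2^{O(cN)}$. For small $c$ this contradicts Gap-ETH. □

**Proof of Lemma 4:** We may assume that the variables within each clause are distinct. Work in the field $\mathbb F_5$, and write the literals as $z_i$ and $1-z_i$. For each clause, require the sum of its literals to be nonzero. For each variable, require $z_i-2$, $z_i-3$ and $z_i-4$ to be nonzero.

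Each of these *conditions* has the form $\kappa(z)\ne0$, where $\kappa$ is affine with nonzero linear part $\kappa'$. Their common solutions are exactly the satisfying assignments.

Introduce field elements $\alpha_i,\beta_i$ for each variable and $\xi_\kappa,\varphi_\kappa,\psi_\kappa$ for each condition. Encode each element in three bits. Every condition has three tests:

$$\xi_\kappa\ne0\ \text{ and }\ \varphi_\kappa=\xi_\kappa\,\kappa'(\alpha);\qquad\quad \xi_\kappa\ne0\ \text{ and }\ \psi_\kappa=\xi_\kappa\,\kappa(\beta);\qquad\quad\varphi_\kappa+\psi_\kappa\ne0.$$

A test also rejects an invalid encoding of any element it reads. Each test reads at most five elements, hence at most 15 bits.

Suppose that $z$ is a satisfying assignment. Choose the $\alpha_i$ uniformly and the $\xi_\kappa$ uniformly among nonzero elements, all independently. Put $\beta=z-\alpha$, and define $\varphi$ and $\psi$ by the displayed equations. This defines $\mu$.

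Each of the first two tests sees a uniform accepted pattern, because $\alpha$ and $\beta$ are each uniform. For the third, $\varphi_\kappa$ is uniform and independent of $\xi_\kappa$, while $\varphi_\kappa+\psi_\kappa=\xi_\kappa\kappa(z)$ is uniform among nonzero elements. It too sees a uniform accepted pattern.

A pattern depends only on $\xi_\kappa$ and on the $\alpha_i$ occurring in $\kappa$. Thus a system is complete whenever the tests in each group belong to conditions with pairwise disjoint sets of variables.

Conversely, decode an arbitrary word $u$, reading invalid encodings as 0, and put $z=\alpha+\beta$. If all three tests of $\kappa$ accept, then $\kappa(z)\ne0$. Every condition violated by $z$ therefore has a rejecting test.

For (a), let each test form its own group. If the formula is unsatisfiable, the left side of (8) is at most $1-\theta/K\le e^{-\theta/K}$.

For (b), form a random group by choosing $t$ tests in turn. Each is uniform among the tests whose condition shares no variable with the earlier ones. This is always possible, since $3t<N$. There are at most $3(b+3)N$ tests, and each choice excludes at most $3(b+3)$ conditions.

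Suppose that every assignment falsifies at least $\gamma_0N$ clauses. Then every $z\in\mathbb F_5^N$ violates at least $\gamma_0N/b$ conditions. Indeed, each non-Boolean coordinate violates one condition, and resetting it to 0 affects at most $b$ clauses.

At every step at least $\gamma_0N/(2b)$ violated conditions remain available. Each chosen test therefore rejects $u$ with conditional probability at least $2\gamma$. The summand in (8) consequently has mean at most $e^{-2\theta\gamma t}$.

The summand lies in $[0,1]$, and $e^{-\theta\gamma t}-e^{-2\theta\gamma t}\ge2^{-t}\theta\gamma/2$. Choose $K=\lceil4^{t+1}(M+5)/(\theta\gamma)^2\rceil$ independent groups. By Hoeffding's inequality, (8) fails for some $u$ with probability at most $2^Me^{-2(M+5)}<0.01$. □

### 4.1 Universal lossy data compression

Every code yields an allocation. Fix the shared random bits, and let $q(j)$ be the sum of $2^{-\text{length}}$ over the messages decoded as $j$. By Kraft's inequality, $q$ has total mass at most 1. By (3),

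$$\text{message length}+\lambda\,d(x,\hat J)\ge\lambda|x|-\log S(q,x).$$

Since $V_n\le nW$, equation (5) shows that $\rho\ge0$ for every code and every $n$. An efficient code with small redundancy would therefore let us estimate $W$ by simulation.

**Theorem 4** *(a) For each $r$ and $n\ge2$, there is a code with $\rho=O(2^r(\log n)/n)$ on all sources of order $r$.*

*(b) There is a deterministic polynomial-time code with $\rho=O((r+\log\log n)/\log n)$ on all sources of order $r$, simultaneously for all $r$.*

*(c) Assume Gap-ETH and fix a rational $0<D<\delta$. There are $c,C_0>0$ with the following property. Let $r(n)$ be computable in time polynomial in $n$, with $C_0\log\log n\le r(n)\le\log n$ for large $n$. Let a randomized code run in time $n^C$, where $C\ge1$. Then for infinitely many $n$ there is a source of order $r(n)$ on which*

$$\rho\ge\frac{c\,r(n)}{C\log n}. \tag{14}$$

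*This holds even if the encoder and decoder receive the source's table as input. The source can be chosen with $F=R(D)+\lambda D$. Hence, if the expected distortion is at most $nD$, the rate exceeds $R(D)$ by at least the right side of (14).*

**Proof:** Parts (a) and (b) are proved in Section 6.

For (c), take a Gap-ETH formula with $N$ variables, and put $n=2^{\lfloor\eta N/(C_2C)\rfloor}$, where $C_2$ is a large constant. Then $N=O(C\log n)$, and $\log N\le2\log\log n$ for large $N$.

We run the following procedure for every integer $r$ between $C_0\log\log n$ and $\log n$. Apply Lemma 4(b) with $t=\lfloor c_3r\rfloor$. For a small constant $c_3$ and a large constant $C_0$, we have $1\le t\le\gamma N$, and the source has order at most $r$. Its table is computed in time $n^{O(1)}$. Since $L=O(N)$, a small enough $c$ gives $\Delta\ge2cr/(C\log n)$.

Put $F_0=R_0+\lambda D$. Estimate the expected cost per symbol of the code, which is $F+\rho$, within $\Delta/8$ by simulation. The cost of one trial is at most $n^C+\lambda$. Thus $n^{2C}N^{O(1)}$ trials make the error probability exponentially small in $N$. Accept the formula if, for some $r$, the estimate is below $F_0+3\Delta/4$.

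Suppose the conclusion fails for all large $n$. If the formula is satisfiable, Lemma 3 gives $F=F_0=R(D)+\lambda D$. At $r=r(n)$ the expected cost is then below $F_0+\Delta/2$, and we accept with high probability.

In the other case, the last line of the proof of Lemma 4 shows that each system is sound except with exponentially small probability. Every expected cost is then at least $F\ge F_0+\Delta$, and we reject with high probability.

The total time is $n^{O(C)}N^{O(1)}$. This is $O(2^{\eta N})$ for large $C_2$, contradicting Gap-ETH. □

### 4.2 Discussion

Lemma 1(a) also answers a concern raised in [1], that a general driven scheme might be growth optimal in no natural market except a horse race. Pass any binary process with law $q$ through the binary symmetric channel. The resulting market has law $\nu(x)S(q,x)$. Under $\nu$ the stock is a fair bet, so the wealth $S'$ of any sequential portfolio satisfies

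$$E\,\frac{S'(X)}{S(q,X)}=\sum_x\nu(x)S'(x)=1.$$

By Jensen's inequality, the $q$-driven scheme is log-optimal among all sequential portfolios. In particular, each finite-state scheme is growth optimal in a hidden Markov market.

Our lower bounds do not say that investing in a Markov market is hard. The universal portfolio of [1], given the last $r$ outcomes as side information, attains a growth rate of at least $W$. It can do so because it observes the past market. The plans of a driven scheme are committed in advance, and a lossy decoder never sees the past source symbols. In a horse race this restriction is harmless, since the one surviving plan records the entire past.

## 5 Example

Let $a=2$, so that $\lambda=1$ and $\delta=1/3$. Let the market consist of independent triples of days, each uniform on $\{100,010,001\}$, with a uniform offset. In every triple the stock doubles once and halves twice.

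Holding cash returns 1. Holding the stock on one randomly chosen day of the triple returns

$$\tfrac13\big(2+\tfrac12+\tfrac12\big)=1$$

on every outcome. This is the coincidence that lets an allocation store a bit at no cost.

By the argument of Lemma 1(c), no plan has expected return above 1 on a triple. Hence $W=0$, and the Lempel–Ziv portfolio has growth rate zero. Equation (5) gives $F=1/3$. The channels induced by $q_\tau$ show that

$$R(D)=\tfrac13-D\qquad\text{for }\ \tfrac29\le D\le\tfrac13.$$

An investor with side information does better. After one down day at the start of a triple, this investor puts half the wealth in the stock. After two down days, all of it goes into the stock. Otherwise it is held in cash. The growth rate is

$$\frac13\Big(\frac23\cdot\frac12\log\frac98+\frac13\Big)=\frac19\log\frac94\approx0.13\ \text{bits per day}.$$

Thus the Lempel–Ziv portfolio is not growth optimal in all ergodic markets, although it is in all ergodic horse races.

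## 6 Computing the growth rate and the codes

**Proof of Theorem 3(a):** Take $\ell=\lceil2r/\epsilon\rceil$. By (6), $V_\ell/\ell$ is within $\epsilon/2$ of $W$. The quantity $V_\ell$ is the maximum of a concave function on a simplex with $2^\ell$ vertices, and its gradient is bounded by $2^{O(\ell)}$. The ellipsoid method finds it to the required accuracy in time $2^{O(\ell)}s^{O(1)}$.

For $R(D)$, regard $F$ as a function of $\lambda$. Convexity of $R$ gives $R(D)=\max_{\lambda\ge0}[F(\lambda)-\lambda D]$. The function $F$ is 1-Lipschitz and at most 1. It therefore suffices to compute $F$, by (5), on a grid of $O(1/\epsilon)$ values of $\lambda$ in $[0,1/D]$. □

The next lemma is a form of the known correspondence between distributions and lossy codes [16].

**Lemma 5** *For every allocation $q$ on $\{0,1\}^\ell$, $\ell\ge2$, there is a code such that, for all $x$,*

$$\text{message length}+\lambda\,d(x,\hat J)\le\lambda|x|-\log S(q,x)+O(\log\ell).$$

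*It can be constructed in time polynomial in the size of the table of $q$.*

**Proof:** There are at most $(\ell+1)2^\ell$ Hamming spheres. For $0\le i<\ell$, build a list of words that meets every sphere of $q$-mass at least $2^{-i}$. By averaging over $q$, some word meets at least a fraction $2^{-i}$ of those spheres not yet met. Greedy choice therefore gives a list of $O(\ell2^i)$ words. Let list $\ell$ contain all words.

By (3), some sphere about $x$, of radius $d$ and mass $Q$, satisfies

$$Q\,a^{-d}\ge\frac{a^{-|x|}S(q,x)}{\ell+1}.$$

Send $i=\min(\ell,\lceil\log(1/Q)\rceil)$, followed by the position in list $i$ of a word on that sphere. □

**Proof of Theorem 4(a):** Let $P^*$ make the first $r$ bits uniform, and thereafter use a Dirichlet$(1/2,1/2)$ mixture in each context of length $r$. Theorem 3 of [1], applied to a two-horse race with $2^r$ states, shows that every source $P$ of order $r$ satisfies

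$$P(x^n)\le A\,P^*(x^n),\qquad A=2^r\big(2\sqrt{n+1}\big)^{2^r}.$$

Let $q^*$ be log-optimal under $P^*$. By (2) and Jensen's inequality, for every $q$,

$$E_P\log\frac{S(q,X^n)}{S(q^*,X^n)}\le\log\Big(A\,E_{P^*}\frac{S(q,X^n)}{S(q^*,X^n)}\Big)\le\log A.$$

By (6), $E_P\log S(q^*,X^n)\ge nW-r-\log A$. Apply Lemma 5 to $q^*$ and use (5). □

**Proof of Theorem 4(b):** Cut the data into blocks of length $\ell=\lfloor\frac12\log n\rfloor$. Compute an allocation whose average log wealth on these blocks is within 1 of the maximum. Send the lists of Lemma 5, using $O(\sqrt n\log^2n)$ bits. Then encode the blocks, and send any remaining bits directly.

The average log wealth of this allocation is at least that of an allocation attaining $V_\ell$, minus 1. By (6), its expectation is at least $\ell W-r-1$. Therefore

$$\rho\le\frac{r+O(\log\ell)}{\ell}+O\Big(\frac{\log^2n}{\sqrt n}\Big).$$

All steps take time polynomial in $n$. □

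## 7 Conclusion

The results have some limitations. The sharp time bounds are conditional on Gap-ETH. The order of the hard sources grows at least like $\log(1/\epsilon)$, or like $\log\log n$ for codes. Our theorems therefore say nothing about chains of one fixed order, such as the binary symmetric chain. The hard sources are also periodic and have forbidden words.

The main point is that the connection between investment and data compression found in [1] extends to general markets, with lossy compression in place of lossless compression. The Lempel–Ziv portfolio attains the rate-distortion limit. For binary Markov markets of order $r$, approaching that limit within $\epsilon$ costs $2^{\Theta(r/\epsilon)}$ states in the worst case, and under Gap-ETH computing it costs as much time.
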